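\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mn}{\bar{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\Co}{\mathsf{C}}
\newcommand{\De}{\mathsf{D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Cooperation without a grain of truth:\\ embedded Solomonoff agents in large anonymous dilemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

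\begin{abstract}
An embedded Bayesian agent treats its own action as evidence about the actions of others, and may therefore cooperate where a classical agent defects. Does Occam's razor lead such agents to cooperate, whichever universal machine defines it? We prove that it does in high-stakes anonymous dilemmas with two actions. Our agents are myopic, and they predict a public record of cooperation rates, written in binary, by ordinary normalized Solomonoff induction. Fix any finite family of universal machines. Once the ratio $B$ of collective benefit to individual cost exceeds a threshold, a society made of a few large groups of identical agents cooperates in all but an $O(1/B)$ fraction of rounds in the long run. The threshold depends on the machines and the number of groups allowed. The result holds even if an adversary overrides a small fixed fraction of the actions in every round. For a single group under two schemes of random exploration, play and forecasts converge on average to an explicit cooperative dependency equilibrium that is the same for every machine, provided exploration never exceeds a quarter of the population. Under the same schemes, agents that have a grain of truth and break ties independently, such as reflective-oracle agents, eventually defect forever. The main tool is a pathwise form of the universality of Solomonoff's prior, which lets the prior take part in certain bets against its own forecasts.
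\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

When many instances of one AI system face the same choice, what one instance does says a great deal about what the others do. Meulemans et al.\ (2025) built a theory of multi-agent learning around this observation. Their \emph{embedded Bayesian agents} predict their own actions together with their percepts, and evaluate an action by conditioning on it. Such agents can cooperate in a one-shot Prisoner's Dilemma. The theory's most ambitious suggestion is that this needs no special assumption: a world of similar agents has a short description, so Occam's razor should already favor it.

That suggestion has remained unproved. Meulemans et al.\ show that Solomonoff priors couple the agent to its environment, but their example of learned cooperation uses a hand-made prior with enough weight on a copy hypothesis. Two obstacles stand in the way of a general theorem. The first is the choice of universal machine. Cooperation depends on what an agent expects after an action it rarely takes, and a badly chosen machine can dictate such expectations (Leike and Hutter, 2015). The second is exploration. Suppose that agents test their beliefs by exploring independently, and that their prior has a \emph{grain of truth}, meaning that it dominates the true law of play (Kalai and Lehrer, 1993). They then learn that their actions are independent given the history, and the reason to cooperate disappears. It thus appears that cooperation among embedded agents must rest on a favorable prior, and on either untested beliefs or shared random bits.

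We show that in large anonymous societies it needs none of these. Consider a public goods game in which every agent regards itself as a typical member of the population and forecasts the number of contributors by Solomonoff induction. The agents are myopic, so reciprocity plays no role. We prove that for \emph{every} universal machine, a sufficiently large population of identical agents cooperates in all but a small fraction of rounds, forever. Up to a quarter of the actions may be overridden arbitrarily in each round. Several large groups using different machines also cooperate, with a smaller allowance for overridden actions.

The mechanism is simple to describe. An agent's action is informative about the others to the extent that aggregate behavior is uncertain. When stakes are high, a society therefore defects only if its predictor has become almost certain of the outcome. We show that the outcome of which it becomes certain is always cooperation. Every defection is then a surprise, so defections are rare, and these rare surprises keep the predictor uncertain enough for cooperation to continue. For identical agents under random exploration we compute the resulting frequency of defection exactly. The limit is a dependency equilibrium (Spohn, 2007) in which both actions are played, so the dependence that the agents believe in is present in their data.

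The difficulty is to rule out that the predictor ever becomes certain of defection. One would like to appeal to the hypothesis ``the society defects only when this surprises the predictor''. But that hypothesis refers to Solomonoff's conditional probabilities, which are not lower semicomputable, so it is not among the hypotheses that the prior covers. Reflective oracles were introduced to admit self-referential hypotheses of this kind (Fallenstein et al., 2015; Leike et al., 2016; Wyeth et al., 2025). Here they defeat the purpose, because the grain of truth that they provide ends cooperation. We show instead that the ordinary prior already contains the self-reference we need. It dominates any lower semicomputable function along every path on which that function respects a semimeasure's budget, however much the function overspends elsewhere.

Several earlier ideas are close to ours. Evidential cooperation in large groups goes back to Hofstadter (1983) and Quattrone and Tversky (1984). It is modeled, with the evidential beliefs taken as given, by al-Nowaihi and Dhami (2015). Oesterheld et al.\ (2023b) obtain cooperation from a supplied similarity signal, and Sasaki (2026) studies how far anonymous play can identify beliefs about similarity. Bell et al.\ (2021) show that value-based learners can converge only to ratifiable policies, which is the phenomenon behind our negative result for the grain of truth. Acting against one's own predictor is Putnam's (1963) diagonal argument. Deterministic but unpredictable behavior also appears in logical induction (Garrabrant et al., 2016), in bounded inductive rationality (Oesterheld et al., 2023a), and in the exploration scheme of Lattimore and Hutter (2011). Banchio and Mantegazza (2022) find cycles of cooperation and collapse among Q-learners. Our agents are anonymous versions of the joint AIXI agent of Wyeth and Hutter (2025), who show that its predictor can fail on adversarial action sequences and leave its behavior on its own actions open. Finally, Lattimore et al.\ (2011) prove that normalized Solomonoff induction learns computable rules that are never broken. We need rules that are broken infinitely often, at times determined by the predictor itself. To our knowledge, no earlier result shows that exploring Solomonoff agents sustain a strictly dominated action under every universal machine.

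\begin{tcolorbox}[title=\textbf{Box 1: Summary of core contributions},colback=black!5,colframe=black!75]
All agents below are myopic. Items 2--4 concern anonymous two-action games.
\begin{enumerate}
\item \textbf{Pathwise universality} (Theorem~\ref{thm:path}). Solomonoff's prior dominates lower semicomputable functions that are semimeasures only along a path.
\item \textbf{Cooperation under every prior} (Theorem~\ref{thm:main}). Above a prior-dependent stake $B_0$, large groups of identical agents intend to defect in only $O(T/B+\log\log B)$ of the first $T$ rounds, despite bounded adversarial interference.
\item \textbf{A machine-independent equilibrium} (Theorem~\ref{thm:limit}). For one group under two exploration schemes, play and forecasts converge on average to an explicit dependency equilibrium, provided at most a quarter of the agents explore in each round.
\item \textbf{The grain of truth ends cooperation} (Theorem~\ref{thm:got}). Under the same schemes, agents that have one and break ties independently cooperate by intention only finitely often.
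\item \textbf{Twins} (Theorem~\ref{thm:twins}). Two known copies with small independent noise, who see their past intentions, mostly play the best symmetric outcome of any finite symmetric game in which it is unique. In the Prisoner's Dilemma their intentions are Martin-L\"of random for a cooperative equilibrium.
\end{enumerate}
\end{tcolorbox}

\section{Background}

\subsection{Mathematical preliminaries}

Let $\calX$ be a finite alphabet with at least two symbols, $\calX^*$ the set of finite strings, and $\varnothing$ the empty string. We write $y\sqsubseteq x$ if $y$ is a prefix of $x$, and $\log$ for the binary logarithm. A \emph{semimeasure} is a function $\mu:\calX^*\to[0,1]$ with $\sum_b\mu(yb)\le\mu(y)$ for all $y$. It is a \emph{measure} if equality always holds and $\mu(\varnothing)=1$. A nonnegative function is \emph{lower semicomputable} (l.s.c.) if it is the pointwise limit of a computable nondecreasing sequence of nonnegative rational-valued functions. We say that $\mu$ \emph{dominates} $\nu$ if $\mu\ge c\nu$ for some $c>0$.

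We use the merging theorem of Blackwell and Dubins (1962). If a measure $\rho$ dominates a measure $\upsilon$, then $\upsilon$-almost surely the total variation distance between their conditional laws of the future, given the first $n$ symbols, tends to zero.

\subsection{Solomonoff induction}

\begin{definition}[Solomonoff prior]
A \emph{Solomonoff prior} is an l.s.c.\ semimeasure $M$ that dominates every l.s.c.\ semimeasure. Its \emph{normalized predictor} (Solomonoff, 1978) is
\[
\Mn(b\mid y):=\frac{M(yb)}{\sum_{b'}M(yb')},
\]
extended to words by the chain rule.
\end{definition}

Every universal monotone machine gives such a prior, as does the mixture with weights $2^{-K}$ (Li and Vit\'anyi, 2019). A Solomonoff prior is positive everywhere, and any two agree up to a constant factor. Note that $\Mn(z\mid y)\ge M(yz)/M(y)$. By the Levin--Schnorr theorem, a sequence $x$ is Martin-L\"of random for a computable measure $\pi$ if and only if $M(x_{1:T})/\pi(x_{1:T})$ is bounded.

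\subsection{Embedded best responses and dependency equilibria}

An embedded agent holds a belief $\rho$ over sequences of joint actions, its own included. With discount factor zero, an \emph{embedded best response} after history $h$ is an action $a$ that maximizes $\E_\rho[\text{reward}\mid h,\ \text{own action}=a]$ (Meulemans et al., 2025, Sections 3.3 and 4.2).

Consider a distribution over joint actions in which every action of every agent has positive probability. It is a \emph{dependency equilibrium} (Spohn, 2007) if each agent's conditional expected reward is the same for all of its actions. Every dependency equilibrium can be realized as a correlated embedded equilibrium (Meulemans et al., 2025, Appendix D.3).

\section{Embedded Solomonoff agents}

\subsection{Anonymous social dilemmas}

\begin{definition}[Anonymous game]
Round $t$ opens with a public signal $s_t\in\mathbb N$, from which a fixed computable function gives the population size $N_t\ge1$. The agents then simultaneously cooperate ($\Co$) or defect ($\De$). The \emph{tally} $k_t$ is the number of cooperators, and $f_t:=k_t/N_t$ is the \emph{rate}. An agent that plays $a$ receives
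\[
w(f_t)-\mathbf 1[a=\Co],
\]
where its \emph{benefit function} $w:[0,1]\to\mathbb R$ is nondecreasing and known to it. Benefit functions may vary between agents and between rounds.
\end{definition}

The round is a \emph{social dilemma with return} $\alpha<1$ if $w(1)-w(0)>1$ and $w(\frac{k+1}{N_t})-w(\frac k{N_t})\le\alpha$ for all $k<N_t$. Defection is then strictly dominant, so a myopic agent that treats the others as independent of itself always defects.

Agents read a \emph{public record}, the binary string $\langle s_1\rangle\langle k_1\rangle\langle s_2\rangle\langle k_2\rangle\cdots$. Signals are written in a fixed, computably decodable prefix-free code. A tally is written as the binary expansion of the rate, cut off as soon as it identifies the tally. Formally, let $I_\varnothing=[0,1]$, and let $I_{z0}$ and $I_{z1}$ be the lower and upper halves of $I_z$, with the midpoint in the upper half. For population size $N$, the codeword $\langle k\rangle$ is the shortest $z$ such that $k/N$ is the only multiple of $1/N$ in $I_z$.

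If $I_z$ contains two multiples of $1/N$, then each half contains at least one, so this prefix-free code is complete. If $N\ge2^n$, every codeword has at least $n$ digits. We write $y_t$ for the record up to and including $\langle s_t\rangle$.

\subsection{The anonymous mixture universe}

\begin{definition}[Anonymous mixture universe]
Let $M$ be a Solomonoff prior on binary strings. Its \emph{forecast} in round $t$ is $P_t(k):=\Mn(\langle k\rangle\mid y_t)$, which we also regard as a distribution of the rate. The anonymous mixture universe gives each joint action with $k$ cooperators the conditional probability $P_t(k)/\binom{N_t}{k}$.
\end{definition}

Completeness of the code gives $P_t(I_z)=\Mn(z\mid y_t)$ whenever $z$ is a prefix of a codeword. Anonymity says only that the agent ignores names, including its own. It does not assume that agents are similar. The prior covers worlds in which all agents act alike, worlds in which they flip independent coins, and worlds in which exactly one of them defects.

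\begin{lemma}[The advantage of cooperating]
Under a forecast $P$ with mean rate $\bar f\in(0,1)$, the expected reward given that one's own action is $\Co$, minus that given $\De$, equals
\begin{equation}\label{eq:adv}
A_w(P):=\frac{\Cov_P(f,w(f))}{\bar f(1-\bar f)}-1 .
\end{equation}
\end{lemma}
\begin{proof}
Given the rate $f$, the agent's action is $\Co$ with probability $f$. The difference is therefore $\E[fw(f)]/\bar f-\E[(1-f)w(f)]/(1-\bar f)-1$, which simplifies to~\eqref{eq:adv}.
\end{proof}

This is a covariance identity of the kind introduced by Price (1970).

\begin{definition}[Embedded Solomonoff agents and lineages]
An \emph{embedded Solomonoff agent} intends $\Co$ if $A_w(P_t)>0$ and $\De$ if $A_w(P_t)<0$. It breaks ties by a deterministic function of the record. A \emph{lineage} is a set of such agents with the same prior, benefit function and tie-breaking rule.
\end{definition}

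The intention is an embedded best response, and it is the same for all members of a lineage. The executed action may differ from it because of exploration or error.

\begin{example}[The linear public goods game]\label{ex:linear}
Each contribution costs $1$ and pays $\alpha\in(0,1)$ to each of $N$ agents, so $w(f)=\alpha Nf$. Then
\[
A_w(P)=\alpha\,\frac{\Var_P(k)}{N\bar f(1-\bar f)}-1 .
\]
An agent cooperates when the variance of its forecast exceeds the binomial variance by more than the factor $1/\alpha$.\hfill$\diamondsuit$
\end{example}

\section{Pathwise universality of Solomonoff induction}

This section concerns prediction alone. Throughout, $M$ is a Solomonoff prior on $\calX^*$.

\subsection{Semimeasures along a path}

Given $g:\calX^*\to[0,\infty)$, call a string $y$ \emph{solvent} if $\sum_b g(yb)\le g(y)$.

\begin{theorem}[Pathwise universality]\label{thm:path}
Let $g$ be l.s.c.\ with $g(\varnothing)\le1$. There is an l.s.c.\ semimeasure $\mu$, obtained uniformly from $g$, such that $\mu(x)=g(x)$ whenever all proper prefixes of $x$ are solvent. In particular, there is $c>0$ with $M(x)\ge c\,g(x)$ for all such $x$.
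\end{theorem}

Solvency need not be decidable, or even semidecidable. The proof never tests it, and simply meets the demands of $g$ in order of arrival.

\begin{proof}
Let $g_s\uparrow g$ be the computable approximation, and order the alphabet. Put $\mu_0:=0$. For $s\ge1$, put $\mu_s(\varnothing):=g_s(\varnothing)$ and
\[
\mu_s(yb):=\min\Big\{g_s(yb),\ \mu_s(y)-\sum_{b'<b}\mu_s(yb')-\sum_{b'>b}\mu_{s-1}(yb')\Big\}.
\]
We claim that $\mu_s$ is a semimeasure with $\mu_{s-1}\le\mu_s\le g_s$, by induction on $s$ and then on the length of $y$. Before the children of $y$ are updated, their values sum to at most $\mu_{s-1}(y)\le\mu_s(y)$. Each update keeps this sum at most $\mu_s(y)$. It also does not lower the updated value, because both terms in the minimum are at least $\mu_{s-1}(yb)$. This proves the claim.

The limit $\mu$ is therefore an l.s.c.\ semimeasure with $\mu\le g$ and $\mu(\varnothing)=g(\varnothing)$, and
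\[
\mu(yb)=\min\Big\{g(yb),\ \mu(y)-\sum_{b'\ne b}\mu(yb')\Big\}.
\]
If $\mu(y)=g(y)$ and $y$ is solvent, the second term is at least $g(y)-\sum_{b'\neq b}g(yb')\ge g(yb)$. Hence $\mu(yb)=g(yb)$, and induction along $x$ finishes the proof.
\end{proof}

\subsection{Rules with surprising exceptions}

\begin{definition}[Rules and exceptions]
A \emph{rule} is a total computable map $\varphi:\calX^*\to\calX\cup\{\bot\}$. It \emph{applies} at $y$ if $\varphi(y)\ne\bot$. An \emph{exception} in $x$ is a prefix $yb\sqsubseteq x$ such that $\varphi$ applies at $y$ and $b\ne\varphi(y)$. The exception is \emph{light} if $M(yb)\le M(y\varphi(y))$.
\end{definition}

The next lemma says that the predictor never abandons a rule whose exceptions have all been light, no matter how many there were.

\begin{lemma}[Light exceptions do not refute a rule]\label{lem:guard}
For every rule $\varphi$ there is $c>0$ with the following property. If $\varphi$ applies at $y$ and all exceptions in $y$ are light, then $\Mn(\varphi(y)\mid y)\ge c$.
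\end{lemma}
\begin{proof}
Put $g(\varnothing):=M(\varnothing)$, and $g(yb):=M(yb)$ if $\varphi(y)=\bot$. If $\varphi(y)=a\in\calX$, put
\[
g(ya):=\max_b M(yb),\qquad g(yb):=\min\{M(yb),M(ya)\}\quad(b\neq a).
\]
Maxima and minima of l.s.c.\ functions are l.s.c. Moreover, $\sum_bg(yb)\le\sum_bM(yb)$. This is clear if $a$ attains the maximum. Otherwise let $b^*$ attain it; then $g(ya)+g(yb^*)=M(ya)+M(yb^*)$, and no other term has increased. So $y$ is solvent whenever $g(y)\ge M(y)$.

If all exceptions in $y$ are light, then $g\ge M$ on every prefix of $y$, including $y$ itself. Theorem~\ref{thm:path} gives $M(y\varphi(y))\ge c'\max_bM(yb)$ with $c'$ independent of $y$. Take $c=c'/|\calX|$.
\end{proof}

We also need to know that surprising exceptions are rare, even when the symbols between them are arbitrary.

\begin{lemma}[Surprising exceptions are rare]\label{lem:count}
For every rule $\varphi$ there is a constant $C$ such that the following holds for all $0<\beta\le1/(8|\calX|)$. If $\varphi$ applies at $m$ proper prefixes of $x$, and every exception $yb$ in $x$ has $\Mn(b\mid y)\le\beta$, then $x$ has at most $C(\beta m+\log\log(1/\beta))$ exceptions.
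\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

Finally, forecasts concentrate on the outcomes that keep occurring. The next lemma extends the main theorem of Lattimore et al.\ (2011) to the branch of a forecast that is not realized.

\begin{lemma}[Concentration of forecasts]\label{lem:conc}
Consider any infinite public record, and binary words $z^0,z^1$ neither of which is a prefix of the other. Suppose that in all but finitely many rounds both words are prefixes of tally codewords and $\langle k_t\rangle$ begins with one of them. Then $\Mn(z^0\mid y_t)+\Mn(z^1\mid y_t)\to1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

\section{Equilibrium behavior of embedded Solomonoff agents}

\subsection{Cooperation under every prior}

Call an agent \emph{irregular} in a round if it belongs to no lineage or does not execute its intention. Call the round a \emph{crisis} if some lineage intends $\De$.

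\begin{theorem}[Cooperation under every Solomonoff prior]\label{thm:main}
Fix Solomonoff priors $M_1,\dots,M_J$ and an integer $d\ge2$. There are constants $B_0\ge16$ and $C$ such that the following holds for all $B\ge B_0$ and $T\ge1$. Suppose that in each of the first $T$ rounds $N_t\ge2^d$ and:
\begin{enumerate}
\item[(i)] every lineage uses one of $M_1,\dots,M_J$ and has more than $3\cdot2^{-d}N_t$ members;
\item[(ii)] at most $2^{-d}N_t$ agents are irregular;
\item[(iii)] every lineage's benefit function satisfies $w(1-2^{-d})-w(1-2^{1-d})\ge B$.
\end{enumerate}
Then the number of crises in these rounds is at most
\[
C\Big(\frac TB+\log\log B\Big).
\]
In each crisis the rate falls below $1-2^{1-d}$, an event to which the forecast of $M_1$ gave probability at most $1/16$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We call $B$ the \emph{stake}. The theorem involves no probability. The signals, population sizes, benefit functions and irregular actions may be chosen by an incomputable adversary who sees the intentions. The constants do not depend on any of these choices. For a single lineage one may take $d=2$, which allows a quarter of the population to be irregular.

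The proof is an induction with the rule ``the rate begins with $d$ ones''. If all earlier crises were surprising, Lemma~\ref{lem:guard} keeps a constant share of the forecast on high rates. By~\eqref{eq:adv}, a lineage can then defect only if low rates have probability $O(1/B)$. So the next crisis is surprising too. Different priors agree on what is surprising up to a constant factor, which is why several lineages can coexist.

In Example~\ref{ex:linear} the stake is $\alpha N2^{-d}$, so a large population is all that is needed.

\begin{corollary}[Independent exploration]\label{cor:indep}
Fix $M$ and $\alpha\in(0,1)$, and let $B_0$ be the threshold for $M$ and $d=2$. Let one lineage of $N\ge4B_0/\alpha$ agents with prior $M$ play the linear public goods game. In round $t$, each agent independently plays the opposite of its intention with probability $\eps_t$. Then the bound of Theorem~\ref{thm:main} holds with $B=\alpha N/4$ in each of the following senses:
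\begin{enumerate}
\item[(a)] for a given $T$, with probability at least $1-Te^{-2(1/4-\eps)^2N}$, if $\eps_t\le\eps<1/4$;
\item[(b)] for all $T$ simultaneously, with probability at least $1-2^{1-N/4}$, if $\eps_t\le t^{-\kappa}/32$ for some $\kappa>0$ and $N\ge8/\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
Only condition (ii) can fail. Part (a) follows from Hoeffding's inequality and a union bound. For (b), the Chernoff bound shows that it fails in round $t$ with probability at most $(4e\eps_t)^{N/4}\le2^{-N/4}t^{-2}$.
\end{proof}

\subsection{Convergence to a cooperative dependency equilibrium}

We now determine the long-run behavior exactly when the agents explore at a constant rate.

\begin{definition}[Exploration schemes]\label{def:schemes}
Let the signals form a computable sequence, and let $\eps\in(0,1/4)$ be rational. An exploring agent plays the opposite of its intention. Explorers are drawn afresh in each round, in one of two ways.
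\begin{enumerate}
\item[(Q)] \emph{Quota.} $N_t=N$ is constant, $\eps N$ is an integer, and a uniformly random set of $\eps N$ agents explores.
\item[(I)] \emph{Independent.} Each agent explores independently with probability $\eps$. Here $N_t\ge4$, $N_t/\log t\to\infty$, and $\eps$ is not a dyadic rational.
\end{enumerate}
Let $E$ be the event that at most a quarter of the agents explore in every round.
\end{definition}

Under (Q) the event $E$ is certain. Under (I) its probability is at least $1-\sum_te^{-2(1/4-\eps)^2N_t}$.

\begin{theorem}[Convergence to a machine-independent equilibrium]\label{thm:limit}
Let $M$ be a Solomonoff prior, and let $B_0$ be the threshold for $M$ and $d=2$. Let the whole population be one lineage with prior $M$ and a fixed continuous benefit function satisfying $w(3/4)-w(1/2)\ge B_0$. Suppose that it explores according to (Q) or (I). Put $\Delta:=w(1-\eps)-w(\eps)$, and let $\delta\in(0,1/2)$ solve
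\begin{equation}\label{eq:delta}
\delta(1-\delta)=\frac{\eps(1-\eps)}{(1-2\eps)(\Delta-1+2\eps)} .
\end{equation}
Let $P^*$ give probability $1-\delta$ to the rate $1-\eps$ and probability $\delta$ to the rate $\eps$. Then $A_w(P^*)=0$, and almost surely on $E$:
\begin{enumerate}
\item[(a)] \textbf{Play.} The frequency of crises converges to $\delta$.
\item[(b)] \textbf{Beliefs.} For every continuous $\psi$, $\ \frac1T\sum_{t\le T}|\E_{P_t}\psi(f)-\E_{P^*}\psi(f)|\to0$.
\item[(c)] \textbf{Unpredictability.} Let $x_t=0$ in a crisis and $x_t=1$ otherwise, and let $\pi$ be the i.i.d.\ measure with $\pi(0)=\delta$. Every computable measure $q$ satisfies $\ln q(x_{1:T})\le\ln\pi(x_{1:T})+o(T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Under (Q), drawing the rate from $P^*$ and assigning the actions uniformly gives a dependency equilibrium, because $A_w(P^*)=0$. Under (I), $P^*$ is the large-population version of this equilibrium. The prior affects the threshold $B_0$, but it does not appear in~\eqref{eq:delta}.

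\begin{remark}[Efficiency and sharpness]
Compared with always intending $\Co$, perpetual defection costs each agent $\Delta-1+2\eps$ per round. The equilibrium costs only
\[
\delta(\Delta-1+2\eps)=\frac{\eps(1-\eps)}{(1-2\eps)(1-\delta)}<1,
\]
however large the stake is. In the linear game, $\delta(1-\delta)=\eps(1-\eps)/((1-2\eps)^2(\alpha N-1))$. Hence the order $T/B$ in Theorem~\ref{thm:main} cannot be improved.
\end{remark}

\subsection{When cooperation fails}

Three results delimit the theorems above. The first keeps the game, the decision rule and the exploration, and gives the predictor a grain of truth.

\begin{theorem}[A grain of truth ends cooperation]\label{thm:got}
Let agents with a common fixed benefit function explore according to (Q) or (I), and let every round be a social dilemma with the same return $\alpha<1$. Replace $\Mn$ by a strictly positive measure $\rho$. Let the agents break ties by independent coins, whose common bias may depend on the record. If $\rho$ dominates the law of the record, then almost surely all agents intend $\De$ in all but finitely many rounds.
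\end{theorem}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

\begin{remark}[Reflective oracles]
Let $w$ be computable, and let $\rho$ be the reflective-oracle mixture of Meulemans et al.\ (2025, Section 5.2). As in their Section 5.3, a best response can be implemented by an oracle query, and the oracle's answers are independent across calls. The record is then generated by an oracle machine, so $\rho$ dominates its law. These agents therefore end in permanent defection, in games where the oracle-free agents of Theorem~\ref{thm:limit} cooperate.
\end{remark}

The second result shows that embedded Solomonoff agents do not cooperate unconditionally.

\begin{proposition}[A lone agent learns to defect]\label{prop:lone}
Let one embedded Solomonoff agent repeatedly play a fixed social dilemma with $N-1$ others. Suppose that exactly $k$ of the others cooperate in every round, where $1\le k\le N-2$. Then the agent intends $\De$ in all but finitely many rounds.
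\end{proposition}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

The third shows that no single threshold works for all priors.

\begin{proposition}[The threshold must depend on the prior]\label{prop:bad}
For every fixed benefit function and every instance of (Q), there is a Solomonoff prior under which a population consisting of one lineage intends $\De$ in every round.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

\subsection{Twins in symmetric games}

In the Twin Prisoner's Dilemma, the players are told that they are copies. With this knowledge, neither high stakes nor a restriction to two actions is needed.

\begin{definition}[Noisy twins]
Two agents repeatedly play a symmetric game with a finite action set $\calA$ and reward $r(a,a')$. They know that they form the same intention $x_t$. They also know that each independently executes it with probability $1-\eps$, and otherwise plays a uniformly random other action. Past intentions are public, and the agents forecast $x_t$ by $p_t:=\Mn(\cdot\mid x_{<t})$, where $M$ is a Solomonoff prior on $\calA^*$. The intention $x_t$ maximizes
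\[
Q_t(a):=\E[r\mid\text{own executed action}=a],
\]
with ties broken by a common deterministic function of $x_{<t}$.
\end{definition}

\begin{theorem}[Superrationality of noisy twins]\label{thm:twins}
Suppose that $r(a,a)$ has a unique maximizer $a^*$. For every $M$ there are $\eps_0>0$ and $C$, depending on $M$ and the game, such that the following holds for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For all $T$, at most $C(\eps T+\log\log(1/\eps))$ of the first $T$ intentions differ from $a^*$.
\item[(b)] Consider the Prisoner's Dilemma with $r(\Co,\Co)=2$, $r(\Co,\De)=0$, $r(\De,\Co)=3$ and $r(\De,\De)=1$. Let $\eps$ be rational, and let $\delta\in(0,1/2)$ solve $\delta(1-\delta)=\eps(1-\eps)/(1-2\eps)^2$. Then $\sum_t|p_t(\De)-\delta|<\infty$, and the sequence of intentions is Martin-L\"of random for the i.i.d.\ measure that gives $\De$ probability $\delta$. With intentions drawn from this measure, the executed actions in each round form a dependency equilibrium.
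\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:twins}.
\end{proof}

The intentions in (b) are a deterministic sequence that does not depend on the realized noise. They nevertheless pass every effective statistical test of being sampled from the equilibrium.

\section{Discussion}

\subsection{Self-prediction and cooperation}

An agent's action can inform it about others only if it is not already sure what it will do. Under independent exploration, this requires uncertainty about the common intention as well as about the private noise. A grain of truth eventually removes the first kind of uncertainty and leaves only the second. Ordinary Solomonoff induction cannot remove it, because the agents' decisions depend on the predictor's own confidence. Indeed, Theorems~\ref{thm:limit} and~\ref{thm:got} together show that $\Mn$ has no grain of truth in these dilemmas whenever $E$ has positive probability. This is usually counted as a failure of embedded agency. Here it supplies the correlation that the equilibrium needs, and the forecasts are still correct on average.

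The results also refine the role of Occam's razor. Our proofs do not use the fact that a world of copies has a short description. They use universality twice: the prior contains a reordered version of its own forecasts, and all universal priors agree up to a constant factor. The stake then magnifies a small machine-dependent constant until it decides the action.

\subsection{Limitations and future work}

The agents are incomputable, and the threshold $B_0$ contains constants from algorithmic information theory that may be very large. The results for societies assume two actions, monotone benefits, an anonymous prior and large lineages. They also use a record that gives the leading digits of the rate first, normalized digit by digit. We make no claim for other encodings, for priors that distinguish individuals, or for populations in which every agent is different. Patient agents are not covered either.

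For a fixed population with independent exploration at a constant rate, we prove cooperation only for exponentially many rounds. Eventually a quarter of the population explores at once, and the resulting exception need not be light. Whether cooperation survives all such events under every prior is open. It is also open how far the mechanism extends to bounded predictors such as neural sequence models. This question matters in both directions, since the same mechanism would sustain collusion when the agents' common benefit is a cost to others.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A. al-Nowaihi and S. Dhami (2015). Evidential equilibria: Heuristics and biases in static games of complete information. \emph{Games} 6(4).
\item M. Banchio and G. Mantegazza (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.
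\item J. Bell, L. Linsefors, C. Oesterheld and J. Skalse (2021). Reinforcement learning in Newcomblike environments. \emph{NeurIPS}.
\item D. Blackwell and L. Dubins (1962). Merging of opinions with increasing information. \emph{Annals of Mathematical Statistics} 33.
\item B. Fallenstein, J. Taylor and P. Christiano (2015). Reflective oracles: A foundation for classical game theory. arXiv:1508.04145.
\item S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor (2016). Logical induction. arXiv:1609.03543.
\item D. Hofstadter (1983). Dilemmas for superrational thinkers, leading up to a luring lottery. \emph{Scientific American} 248(6).
\item E. Kalai and E. Lehrer (1993). Rational learning leads to Nash equilibrium. \emph{Econometrica} 61.
\item T. Lattimore and M. Hutter (2011). Asymptotically optimal agents. \emph{ALT}.
\item T. Lattimore, M. Hutter and V. Gavane (2011). Universal prediction of selected bits. \emph{ALT}. arXiv:1107.5531.
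\item J. Leike and M. Hutter (2015). Bad universal priors and notions of optimality. \emph{COLT}.
\item J. Leike, J. Taylor and B. Fallenstein (2016). A formal solution to the grain of truth problem. \emph{UAI}.
\item M. Li and P. Vit\'anyi (2019). \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 4th edition. Springer.
\item A. Meulemans, R. Nasser, et al.\ (2025). Embedded Universal Predictive Intelligence: a coherent framework for multi-agent learning. arXiv:2511.22226.
\item C. Oesterheld, A. Demski and V. Conitzer (2023a). A theory of bounded inductive rationality. \emph{TARK}.
\item C. Oesterheld, J. Treutlein, R. Grosse, V. Conitzer and J. Foerster (2023b). Similarity-based cooperative equilibrium. \emph{NeurIPS}.
\item G. Price (1970). Selection and covariance. \emph{Nature} 227.
\item H. Putnam (1963). ``Degree of confirmation'' and inductive logic. In \emph{The Philosophy of Rudolf Carnap}. Open Court.
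\item G. Quattrone and A. Tversky (1984). Causal versus diagnostic contingencies: On self-deception and on the voter's illusion. \emph{Journal of Personality and Social Psychology} 46.
\item S. Sasaki (2026). Self-confirming similarity: Identification and excess cooperation among AI agents. arXiv:2612.38196.
\item R. Solomonoff (1978). Complexity-based induction systems: Comparisons and convergence theorems. \emph{IEEE Transactions on Information Theory} 24.
\item W. Spohn (2007). Dependency equilibria. \emph{Philosophy of Science} 74.
\item C. Wyeth and M. Hutter (2025). Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882.
\item C. Wyeth, M. Hutter, J. Leike and J. Taylor (2025). Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245.
\end{list}}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

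For an integer $j$ with $2^{-j}\le1/(4|\calX|)$, put $u_j:=2^{1-j}|\calX|\le1/2$. Let $n(x)$ be the number of exceptions in $x$, and let $m(x)$ be the number of proper prefixes of $x$ at which $\varphi$ applies. Define the computable function
\[
G_j(x):=2^{n(x)}(1-u_j)^{m(x)-n(x)} .
\]
Put $g_j(\varnothing):=M(\varnothing)$ and
\[
g_j(yb):=\begin{cases}
G_j(y)M(yb)&\text{if }\varphi(y)=\bot,\\
(1-u_j)\,G_j(y)M(y)&\text{if }\varphi(y)=b,\\
2^{1-j}G_j(y)M(y)&\text{otherwise.}
\end{cases}
\]
These functions are l.s.c.\ uniformly in $j$, and $\sum_bg_j(yb)\le G_j(y)M(y)$ for every $y$. Let $\mu_j$ be the semimeasure that Theorem~\ref{thm:path} gives for $g_j$. Then $\sum_j\mu_j/j^2$ is an l.s.c.\ semimeasure, so $M\ge c\mu_j/j^2$ for some $c>0$ independent of $j$.

Given $\beta$, choose $j$ with $\beta\le2^{-j}<2\beta$. We claim that $g_j\ge G_jM$ on every prefix of $x$. This is immediate at prefixes that are not exceptions. At an exception $yb$ we have $M(yb)\le\Mn(b\mid y)M(y)\le2^{-j}M(y)$, and so $g_j(yb)\ge2G_j(y)M(yb)=G_j(yb)M(yb)$.

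Hence all prefixes of $x$ are solvent, and $M(x)\ge c\,G_j(x)M(x)/j^2$. That is, $G_j(x)\le j^2/c$. Since $-\log(1-u)\le2u$ on $[0,1/2]$, taking logarithms gives
\[
n(x)\le2u_jm+2\log j+\log(1/c)\le8|\calX|\beta m+2\log\log(1/\beta)+\log(1/c).
\]
The last term can be absorbed because $\log\log(1/\beta)\ge2$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We need the following known fact, which Lattimore et al.\ (2011) attribute to unpublished work of Lempp, Miller, Ng and Turetsky. Theorem~\ref{thm:path} gives a short proof.

\begin{lemma}\label{lem:discrete}
If $e\ge0$ is l.s.c.\ and $\sum_ye(y)\le1$, then $e(y)/M(y)\to0$ along the prefixes $y$ of every infinite sequence.
\end{lemma}
\begin{proof}
Fix a rational $\eta>0$. For each $y$, let $g_y(x)$ equal $e(y)$ if $x\sqsubseteq y$, equal $\eta M(x)$ if $x$ properly extends $y$, and equal $0$ otherwise. The semimeasures $\mu_y$ from Theorem~\ref{thm:path} have $\mu_y(\varnothing)=e(y)$. Their sum is thus an l.s.c.\ semimeasure, and $M\ge c\sum_y\mu_y$ for some $c>0$.

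If $e(y)\ge\eta M(y)$, then every string is solvent for $g_y$, so $\mu_y(x)=\eta M(x)$ for all proper extensions $x$ of $y$. If $x$ has $n$ proper prefixes of this kind, then $M(x)\ge cn\eta M(x)$. Hence $n\le1/(c\eta)$.
\end{proof}

Suppose that the hypothesis of Lemma~\ref{lem:conc} holds from round $t_0$ on. Let $u$ be the longest common prefix of $z^0$ and $z^1$, and let $\ell$ be the larger of their lengths. Let $Z$ be the set of proper prefixes of $z^0$ or $z^1$ other than $u$. For each $z\in Z$, exactly one digit $b_z$ makes $zb_z$ a prefix of $z^0$ or $z^1$. Write $\bar b_z$ for the other digit.

Let $Y$ be the decidable set of well-formed records that end with the signal of a round $t\ge t_0$ in which $z^0$ and $z^1$ are both prefixes of codewords. Define a rule by $\varphi(yz):=b_z$ for $y\in Y$ and $z\in Z$, and $\varphi:=\bot$ elsewhere. The actual record has no exceptions to this rule.

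\paragraph{Step 1: the predicted digit keeps a constant share.}
Where $\varphi$ applies at $v$, put $g(v\varphi(v)):=M(v)$, and let $g$ be zero at the other child of $v$. Put $g:=M$ at all remaining strings. Every string without exceptions has $g\ge M$ and is solvent. By Theorem~\ref{thm:path}, there is $c\in(0,1]$ such that
\begin{equation}\label{eq:complete}
M(v\varphi(v))\ge cM(v)\quad\text{whenever $\varphi$ applies at $v$ and $v$ has no exceptions.}
\end{equation}

\paragraph{Step 2: the other digit has vanishing mass.}
For $y\in Y$ without exceptions, put $e(y):=\sum_{z\in Z}M(yz\bar b_z)$. Each string $yz\bar b_z$ is its own first exception. These strings are therefore prefix-free, and $\sum_ye(y)\le1$. Apply Lemma~\ref{lem:discrete} to the function that gives weight $e(y)/2$ to each of $yz^0$ and $yz^1$. If $z_t\in\{z^0,z^1\}$ is the word realized in round $t$, we obtain
\begin{equation}\label{eq:vanish}
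e(y_t)/M(y_tz_t)\to0 .
\end{equation}

\paragraph{Step 3: normalization.}
Write $y=y_t$. We have $1-\Mn(z^0\mid y)-\Mn(z^1\mid y)=\sum_{z\in Z}\Mn(z\bar b_z\mid y)$. If $z$ is a proper prefix of $u$, then $zb_z\sqsubseteq z_t$, so
\[
\Mn(z\bar b_z\mid y)\le\frac{M(yz\bar b_z)}{M(yzb_z)}\le\frac{M(yz\bar b_z)}{M(yz_t)}.
\]
Otherwise $ub\sqsubseteq z$ for some digit $b$. Then $M(yzb_z)\ge c^\ell M(yub)$ by~\eqref{eq:complete}, and $M(yu0)+M(yu1)\ge M(yz_t)$. Thus
\[
\Mn(z\bar b_z\mid y)\le\Mn(b\mid yu)\,\Mn(\bar b_z\mid yz)\le\frac{M(yub)}{M(yz_t)}\cdot\frac{M(yz\bar b_z)}{c^\ell M(yub)} .
\]
The sum over $Z$ is therefore at most $c^{-\ell}e(y_t)/M(y_tz_t)$, which tends to zero by~\eqref{eq:vanish}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $M:=M_1$, and choose $\Lambda\ge1$ with $M/\Lambda\le M_j\le\Lambda M$ for all $j$. Then $\Mn_j(b\mid y)\ge\Lambda^{-2}\Mn(b\mid y)$ for every digit $b$. Define the sets of high and low rates by
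\[
H:=I_{1^d}=[1-2^{-d},1],\qquad L:=\bigcup_{i=0}^{d-2}I_{1^i0}=[0,1-2^{1-d}).
\]
Both are determined by the first $d$ digits. So the forecasts $P^j_t$ of $M_j$ and $P_t$ of $M$ satisfy
\begin{equation}\label{eq:compare}
P^j_t(H)\ge\Lambda^{-2d}P_t(H),\qquad P^j_t(L)\ge\Lambda^{-2d}P_t(L).
\end{equation}

Let $\varphi$ predict the digit $1$ at every string $y1^i$, where $0\le i<d$ and $y$ is a well-formed record ending with a signal whose population size is at least $2^d$. Let $\varphi=\bot$ elsewhere. Let $c\in(0,1]$ be the constant of Lemma~\ref{lem:guard} for this rule, and put
\[
C_1:=2^{d-2}\Lambda^{4d}c^{-2d},\qquad B_0:=16C_1,\qquad\beta:=C_1/B\le1/16 .
\]
The constants $C_1$ and $B_0$ depend only on the priors, on $d$, and on the fixed format of the record.

\paragraph{Step 1: exceptions are exactly the crises.}
In a round that is not a crisis, only irregular agents defect. Hence $f_t\in H$, and the round contains no exception. In a crisis, the regular members of some lineage defect, and by (i) and (ii) there are more than $2^{1-d}N_t$ of them. Hence $f_t\in L$, and the codeword begins with $1^i0$ for some $i\le d-2$. The round then contains exactly one exception, namely $y_t1^i0$.

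\paragraph{Step 2: every crisis is surprising.}
We show by induction on $t\le T$ that every exception $v0$ has $\Mn(0\mid v)\le\beta$. Suppose that this holds for the exceptions in $y_t$. They are light, since $\beta\le1/2$. The strings $y_t1^i$ with $i<d$ have no further exceptions. Applying Lemma~\ref{lem:guard} to each of them gives
\begin{equation}\label{eq:high}
P_t(H)=\prod_{i<d}\Mn(1\mid y_t1^i)\ge c^d .
\end{equation}

Now suppose that round $t$ is a crisis, caused by a lineage with prior $M_j$ and benefit function $w$. Then $A_w(P^j_t)\le0$, so $\Cov_{P^j_t}(f,w(f))\le1/4$ by~\eqref{eq:adv}. Let $f$ and $f'$ be independent draws from $P^j_t$. The product $(f-f')(w(f)-w(f'))$ is nonnegative because $w$ is nondecreasing. By (iii), it is at least $2^{-d}B$ when one draw lies in $H$ and the other in $L$. Therefore
\[
\tfrac14\ge\tfrac12\E\big[(f-f')(w(f)-w(f'))\big]\ge2^{-d}B\,P^j_t(H)P^j_t(L).
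\]
Together with~\eqref{eq:compare} and~\eqref{eq:high}, this gives
\begin{equation}\label{eq:low}
\frac{P_t(L)}{P_t(H)}=\frac{P_t(H)P_t(L)}{P_t(H)^2}\le\frac{2^{d-2}\Lambda^{4d}}{c^{2d}B}=\beta .
\end{equation}
The new exception $y_t1^i0$ has $I_{1^i0}\subseteq L$ and $I_{1^i}\supseteq H$. Hence
\[
\Mn(0\mid y_t1^i)=\frac{P_t(I_{1^i0})}{P_t(I_{1^i})}\le\beta,
\]
which completes the induction. Equation~\eqref{eq:low} also shows that $P_t(L)\le1/16$ in every crisis.

\paragraph{Step 3: counting.}
The rule applies at most $dT$ times in the first $T$ rounds. By Lemma~\ref{lem:count}, the number of crises is at most $C'\big(dC_1T/B+\log\log(B/C_1)\big)$, where $C'$ is the constant of that lemma. Since $C_1\ge1$, the stated bound follows.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We have $\Delta\ge B_0\ge16$ and $\eps<1/4$. The right side of~\eqref{eq:delta} is therefore below $1/4$, and $\delta$ is well defined.

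Consider the forecast that gives probability $p$ to the rate $\eps$ and $1-p$ to the rate $1-\eps$. With $v:=p(1-p)$, it has
\[
\Cov(f,w(f))=v(1-2\eps)\Delta,\qquad\bar f(1-\bar f)=\eps(1-\eps)+v(1-2\eps)^2 .
\]
Its advantage is thus
\[
A^*(p)=\frac{v(1-2\eps)(\Delta-1+2\eps)-\eps(1-\eps)}{\eps(1-\eps)+v(1-2\eps)^2}.
\]
This continuous function is negative on $[0,\delta)$, zero at $\delta$, and positive on $(\delta,1/2]$. In particular, $A_w(P^*)=0$.

From now on we work on $E$. There Theorem~\ref{thm:main} applies for every $T$, and the first digit of $\langle k_t\rangle$ equals $x_t$. Put $p_t:=\Mn(0\mid y_t)$.

\paragraph{Step 1: forecasts concentrate on two rates.}
Under (Q), apply Lemma~\ref{lem:conc} to the codewords of $\eps N$ and $(1-\eps)N$. Under (I), the fraction of explorers tends to $\eps$ almost surely, by Hoeffding's inequality and the Borel--Cantelli lemma. Since $\eps$ is not dyadic, for every $n$ the first $n$ digits of $\langle k_t\rangle$ are eventually those of $\eps$ or of $1-\eps$. Apply Lemma~\ref{lem:conc} to these two words, for each $n$.

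In both cases the two words begin with $0$ and $1$ respectively. It follows that for every continuous $\psi$,
\begin{equation}\label{eq:two}
\E_{P_t}\psi(f)=p_t\psi(\eps)+(1-p_t)\psi(1-\eps)+o(1).
\end{equation}
Consequently $A_w(P_t)=A^*(p_t)+o(1)$.

\paragraph{Step 2: the predictor does no better than the equilibrium.}
If $x_t=1$, then $A_w(P_t)\ge0$, so $p_t\ge\delta-o(1)$. If $x_t=0$, then $A_w(P_t)\le0$, and $p_t\le1/16$ by Theorem~\ref{thm:main}. Hence $p_t\le\delta+o(1)$. In either case $\Mn(x_t\mid y_t)\le\pi(x_t)-|p_t-\delta|+o(1)$. Using $\ln(1+s)\le s$ and $\delta\le\pi(x_t)\le1$, we obtain
\begin{equation}\label{eq:upper}
\sum_{t\le T}\ln\Mn(x_t\mid y_t)\le\ln\pi(x_{1:T})-\sum_{t\le T}|p_t-\delta|+o(T).
\end{equation}

\paragraph{Step 3: the predictor does as well as any computable measure.}
Let $G_t(k\mid x)$ be the true law of the tally in round $t$ given the intention $x$. It is computable under both schemes. Given a computable measure $q$, draw intentions from $q$, tallies from $G_t$, and signals from the given computable sequence. This defines a computable measure on records, which $M$ dominates. If $h_T$ is the actual record after $T$ rounds, then for some $c_q>0$,
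\begin{equation}\label{eq:dom}
c_q\,q(x_{1:T})\prod_{t\le T}G_t(k_t\mid x_t)\le M(h_T)\le\prod_{t\le T}P_t(k_t).
\end{equation}

Let $R_t$ be the forecast $P_t$ conditioned on the first digit being $x_t$. Both $x_t$ and $R_t$ are determined by $y_t$. On the whole probability space, the process
\[
S_T:=\prod_{t\le T}\frac{R_t(k_t)}{G_t(k_t\mid x_t)}
\]
is therefore a nonnegative supermartingale, and so it is almost surely bounded. On $E$ we have $P_t(k_t)=\Mn(x_t\mid y_t)R_t(k_t)$. Thus~\eqref{eq:dom} becomes $c_q\,q(x_{1:T})\le S_T\prod_{t\le T}\Mn(x_t\mid y_t)$. Combining this with~\eqref{eq:upper} gives, for all computable $q$ simultaneously,
\begin{equation}\label{eq:key}
\ln q(x_{1:T})+\sum_{t\le T}|p_t-\delta|\le\ln\pi(x_{1:T})+o(T).
\end{equation}
This proves (c).

\paragraph{Step 4: frequencies.}
Let $n$ be the number of crises in the first $T$ rounds, and put $\delta_T:=n/T$. Take for $q$ the uniform mixture of all i.i.d.\ measures. It satisfies
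\[
q(x_{1:T})=\frac1{(T+1)\binom Tn}\ge\frac{\delta_T^{\,n}(1-\delta_T)^{T-n}}{T+1}.
\]
Then~\eqref{eq:key} yields
\[
T\,\mathrm{KL}(\delta_T\,\|\,\delta)+\sum_{t\le T}|p_t-\delta|\le o(T),
\]
where $\mathrm{KL}$ is the binary relative entropy. Both terms are nonnegative. The first gives (a), and the second together with~\eqref{eq:two} gives (b).\qed

\subsection{Proofs of Theorem~\ref{thm:got} and Propositions~\ref{prop:lone} and~\ref{prop:bad}}\label{app:fail}

We begin with an observation. Consider a social dilemma with return $\alpha$. Let $R$ be the law of a sum $k=\sum_{i\le N}a_i$ of independent Bernoulli variables with means $q_i$, whose average $\bar f$ lies in $(0,1)$. With $k_{-i}:=k-a_i$,
\[
\Cov_R(f,w(f))=\frac1N\sum_iq_i(1-q_i)\,\E\Big[w\Big(\frac{k_{-i}+1}N\Big)-w\Big(\frac{k_{-i}}N\Big)\Big]\le\alpha\bar f(1-\bar f),
\]
by concavity of $q\mapsto q(1-q)$. Hence $A_w(R)\le\alpha-1$.

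Now let $R_t$ be laws of this kind with mean rates bounded away from $0$ and $1$. Suppose that the total variation distance between $P_t$ and $R_t$ tends to zero. Since $w$ is bounded, \eqref{eq:adv} gives
\begin{equation}\label{eq:indep}
A_w(P_t)\le\alpha-1+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:got}]
Given $y_t$, the agents intend $\Co$ independently with a common probability $q\in[0,1]$. Under (I), the tally is then binomial. Under (Q), it is the sum of independent binomial variables with parameters $((1-\eps)N,q)$ and $(\eps N,1-q)$. In both cases its true conditional law $R_t$ is that of a sum of independent Bernoulli variables, with mean rate in $[\eps,1-\eps]$. By the merging theorem, the forecasts of $\rho$ approach $R_t$ in total variation almost surely. By~\eqref{eq:indep}, $\De$ is eventually the unique best response.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lone}]
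Every tally equals $k$ or $k+1$. Apply Lemma~\ref{lem:conc} to their codewords. The forecast approaches its own conditional law $R_t$ on $\{k,k+1\}$ in total variation. This is the law of a sum of $N$ independent Bernoulli variables, all but one of them constant. Its mean rate lies in $[1/N,1-1/N]$, so~\eqref{eq:indep} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Let $\omega$ be the computable record in which every tally equals $\eps N$. For a rational $\eta\in(0,1)$ and any Solomonoff prior $M$, put
\[
M'(x):=(1-\eta)\mathbf 1[x\sqsubseteq\omega]+\eta M(x).
\]
This is a Solomonoff prior. Along $\omega$, its forecasts give the rate $\eps$ probability at least $1-\eta$. The function $A_w$ is continuous at the point mass on $\eps$ and equals $-1$ there. For small $\eta$, all these forecasts therefore have negative advantage. By induction, the lineage intends $\De$ in every round and the record is $\omega$.
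\end{proof}

\subsection{Proof of Theorem~\ref{thm:twins}}\label{app:twins}

\paragraph{Part (a).}
Rescale the rewards to $[0,1]$, and put $\Gamma:=r(a^*,a^*)-\max_{a\ne a^*}r(a,a)\in(0,1]$. Let $\varphi$ be the rule that always predicts $a^*$, and let $c$ be its constant from Lemma~\ref{lem:guard}. Put
\[
\eps_0:=\min\Big\{\frac{c\,\Gamma}6,\ \frac{\Gamma}{48|\calA|}\Big\}.
\]
Given that one's own executed action is $a$, the intention differs from $a$ with probability at most $\eps/((1-\eps)p_t(a))\le2\eps/p_t(a)$. If the intention is $a$, the twin departs from it with probability $\eps$. Hence
\[
|Q_t(a)-r(a,a)|\le3\eps/p_t(a).
\]

Suppose inductively that all exceptions in $x_{<t}$ are light, so that $p_t(a^*)\ge c$. If $x_t=a\ne a^*$, then $Q_t(a)\ge Q_t(a^*)$, and therefore
\[
\Gamma\le\frac{3\eps}{p_t(a)}+\frac{3\eps}c\le\frac{3\eps}{p_t(a)}+\frac\Gamma2 .
\]
Thus $p_t(a)\le6\eps/\Gamma\le c\le p_t(a^*)$, and the new exception is light. Lemma~\ref{lem:count} with $\beta=6\eps/\Gamma$ gives (a).

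\paragraph{Part (b).}
Return to the original rewards. Let $a$ and $a'$ be the indicators that the two executed actions are $\Co$, so that $r=1+2a'-a$. With $v:=p_t(\De)p_t(\Co)$,
\[
Q_t(\Co)-Q_t(\De)=\frac{2\Cov(a,a')}{\Var(a)}-1=\frac{v(1-2\eps)^2-\eps(1-\eps)}{v(1-2\eps)^2+\eps(1-\eps)} .
\]
Since $\eps\le1/96$, the number $\delta$ exists. This difference has the sign of $v-\delta(1-\delta)$. It vanishes at $p_t(\De)=\delta$, which proves the equilibrium claim.

If $x_t=\Co$, then $v\ge\delta(1-\delta)$, so $p_t(\De)\ge\delta$. If $x_t=\De$, then $v\le\delta(1-\delta)$, and $p_t(\De)\le1/2$ because the exception is light. Hence $p_t(\De)\le\delta$. Let $\pi$ be the i.i.d.\ measure with $\pi(\De)=\delta$. In both cases $p_t(x_t)=\pi(x_t)-|p_t(\De)-\delta|$.

As $\delta$ is computable, $M\ge c'\pi$ for some $c'>0$. Therefore
\[
c'\pi(x_{1:T})\le M(x_{1:T})\le\prod_{t\le T}p_t(x_t)\le\pi(x_{1:T})\exp\Big(-\sum_{t\le T}|p_t(\De)-\delta|\Big).
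\]
The outer terms show that $\sum_t|p_t(\De)-\delta|\le\ln(1/c')$. The upper bound also shows that $M(x_{1:T})\le\pi(x_{1:T})$ for all $T$. By the Levin--Schnorr theorem, the sequence of intentions is Martin-L\"of random for $\pi$.\qed

\end{document}
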